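\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{Proof:}}{\hfill$\square$\medskip}
\def\KL{\mathrm{KL}}
\def\IS{\mathrm{IS}}
\def\poly{\mathrm{poly}}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\calN{\mathcal{N}}
\def\calF{\mathcal{F}}
\def\inner#1#2{\langle #1,#2\rangle}

\title{On predicting with $w$-mixtures:\\ Optimal regret in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential prediction under the logarithmic loss with mixtures of $k$ prescribed components, a problem equivalent to online portfolio selection.
The optimal regret over $T$ rounds has order $k\log T$.
The known forecasters that attain it spend at least $k^2T$ operations per round, and those that spend $O(k)$ operations per round have regret bounds growing like $\sqrt T$.
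We show that no such trade-off is needed over long horizons:
A randomized forecaster has regret $O(k\log T)$ with high probability, against adaptive adversaries and with no bound on the density ratios, in expected total time $O(kT+\poly(k))$.
Thus once $T$ exceeds a fixed polynomial in $k$, both the regret and the running time are optimal up to constant factors.
The forecaster rests on the Bregman structure of mixture families, which splits the loss into an affine term and a non-negative Itakura-Saito remainder.
It keeps the affine terms exactly and samples the remainders.
\end{abstract}

\noindent Keywords: Mixture family; logarithmic loss; online portfolio selection; regret; Bregman divergence; Itakura-Saito divergence; log-concave sampling.

\section{Introduction}

In online learning, a standard way to combine $k$ probabilistic models $p_1,\ldots,p_k$ is to predict with a mixture $m(x;w)=\sum_{i=1}^k w_ip_i(x)$ and to revise the weights as the data arrive.
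Following Nielsen and Nock~\cite{NN}, we call a mixture with prescribed components a {\em $w$-mixture}.
An observation $x_t$ matters only through the vector $a_t=(p_1(x_t),\ldots,p_k(x_t))$, since $m(x_t;w)=\inner{a_t}{w}$.
Let $\Delta$ denote the probability simplex of $\bbR^k$.

\begin{definition}[Sequential prediction with $w$-mixtures]\label{def:game}
Let $T\geq k\geq 2$ be given.
In round $t=1,\ldots,T$, an adversary chooses $a_t\in\bbR_+^k\setminus\{0\}$ as a function of $w_1,\ldots,w_{t-1}$.
The forecaster chooses $w_t\in\Delta$, possibly at random, and then sees $a_t$.
The {\em regret} is
$$
R_T:=\max_{u\in\Delta}R_T(u),\qquad R_T(u):=\sum_{t=1}^T\log\frac{\inner{a_t}{u}}{\inner{a_t}{w_t}}.
$$
The adversary is {\em oblivious} when the sequence $a_1,\ldots,a_T$ is fixed in advance.
\end{definition}

When $a_t$ lists the price relatives of $k$ assets, this is Cover's online portfolio selection problem~\cite{Cover}.
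The minimax regret has order $k\log T$ for $T\geq k^2$~\cite{OC,OS}.
Finding a forecaster that is optimal both in regret and in computation has been an open problem for more than thirty years~\cite{open,TCL}.
The prior works fall into three groups (Table~\ref{tab:prior}):

\begin{itemize}
\item {\em Optimal regret.} The universal portfolio~\cite{Cover,KV} and VB-FTRL~\cite{VB} revisit all the past data in every round. Their total time is at least quadratic in $T$.

\item {\em Polylogarithmic regret.} Ada-BARRONS~\cite{LWZ}, AdaMix+DONS~\cite{MR} and BISONS~\cite{ZAK} lose a factor $k$ in the regret, and the fastest of them take about $k^3$ operations per round. The online Newton step~\cite{HAK} needs bounded density ratios.

\item {\em Linear time.} Soft-Bayes~\cite{OLL} was designed to take $O(k)$ operations per round, which is the cost of reading $a_t$. Its regret bound grows like $\sqrt T$.
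\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
Forecaster & Regret & Time per round (amortized)\\ \hline\hline
Universal portfolio~\cite{Cover,KV} & $k\log T$ & $\poly(k,T)$\\
VB-FTRL~\cite{VB} & $k\log T$ & $k^2T$\\
Ada-BARRONS~\cite{LWZ} & $k^2\log^4T$ & $k^{2.5}T$\\
AdaMix+DONS~\cite{MR} & $k^2\log^5T$ & $k^3$\\
BISONS~\cite{ZAK} & $k^2\log^2T$ & $k^3$\\
Soft-Bayes~\cite{OLL} & $\sqrt{kT\log k}$ & $k$\\
Theorem~\ref{thm:main} (randomized) & $k\log T$ & $k+\poly(k)/T$\\ \hline
\end{tabular}
\caption{Guarantees without bounded density ratios. Logarithmic factors are omitted from the running times of the earlier forecasters, and none is omitted in the last row.\label{tab:prior}}
\end{table}

In this work, we obtain regret $O(k\log T)$ in total time $O(kT+\poly(k))$.
To our knowledge, it was not known whether $O(k)$ amortized operations per round allow a regret polylogarithmic in $T$.
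The result settles the problem, up to constant factors, for randomized forecasters and all horizons beyond a fixed polynomial in $k$.
That polynomial is large, and we claim no speed-up for shorter horizons.

The starting point is taken from~\cite{NN}.
On a family of $w$-mixtures, the Kullback-Leibler (KL) divergence is a Bregman divergence, and it has a Monte Carlo estimator made of non-negative Itakura-Saito terms.
We apply the same splitting to the cumulative loss of an adversarial sequence.
Several other ingredients have known sources.
Exponential weights on curved surrogate losses are studied in~\cite{HEK}.
Keeping exact gradients while sampling the curvature is done in~\cite{CLV}, for bounded gradients.
Restarting after a negative regret is the mechanism of~\cite{LWZ,ZAK}, and updating only when enough information has arrived appears in~\cite{APS}.
Playing along a random axis of an inscribed ellipsoid comes from bandit optimization~\cite{AHR}.

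We proceed as follows.
In \S\ref{sec:prelim}, we split the loss and recall the facts that we need on log-concave laws.
In \S\ref{sec:algo}, we describe the forecaster, which works in blocks of rounds and does costly computations only between blocks.
In \S\ref{sec:analysis}, we show that every block earns a fixed amount of negative regret and that the sampled remainders do not overshoot the true ones, and we deduce the main theorem.
Appendix~\ref{sec:sens} proves a bound on a sum of sensitivities.

\section{Bregman remainders and log-concave laws on the weights}\label{sec:prelim}

Logarithms are natural, and $|\cdot|$ is the Euclidean norm.
An operation is an arithmetic operation or a comparison on reals, an evaluation of $\exp$, $\log$ or a square root, or a draw of a uniform or Gaussian variable.

\subsection{The loss as an affine term plus an Itakura-Saito divergence}

Let $F(w)=\int m(x;w)\log m(x;w)\,\mathrm{d}\mu(x)$ be the negentropy, and let $\IS(p:q)=\frac pq-1-\log\frac pq$.
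For positive weight vectors $v$ and $w$, we have~\cite{NN}:
$$
B_F(v:w)=\KL(m(x;v):m(x;w))=\bbE_{x\sim m(x;v)}\left[\IS(m(x;w):m(x;v))\right].
$$
We use the pointwise identity behind this formula.
Given an {\em anchor} $v$ and an observation $a$, set $g=a/\inner{a}{v}$ and $z(w)=\inner{g}{w-v}=\inner{g}{w}-1$. Then
\begin{equation}\label{eq:split}
\log\frac{\inner{a}{w}}{\inner{a}{v}}=z(w)-D(z(w)),\qquad D(z):=\IS(1+z:1)=z-\log(1+z).
\end{equation}
Any number of affine terms $z(w)$ can be stored as one vector.
The remainders cannot be merged in this way, but they are non-negative, so they can be sampled.

We shall sample a Huber minorant of the remainder. For $s\in[0,1]$, define the convex function
$$
h_s(z):=\frac1{32}\begin{cases}z^2&\text{if }|z|\leq s,\\ 2s|z|-s^2&\text{otherwise,}\end{cases}
$$
and let $H(z):=\min\{z^2,|z|\}$.

\begin{lemma}[Huber minorant]\label{lem:huber}
For $z>-1$ and $s\in[0,1]$, we have
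$$
\frac{\min\{|z|,s\}^2}{32}\leq h_s(z)\leq\frac{\min\{z^2,2s|z|\}}{32}\leq\frac{H(z)}{16}\leq\frac{D(z)}{4}.
$$
\end{lemma}

\begin{proof}
The first three inequalities follow from the definitions.
For the last one, write $D(z)=\int_0^z\frac{y}{1+y}\mathrm{d}y\geq\frac{z^2}{2\max\{1,1+z\}}\geq\frac{H(z)}4$.
\end{proof}

\subsection{A finite set of comparators}

Let $K:=\{w\in\Delta:\ w_i\geq\frac1{kT}\text{ for all }i\}$.
Let $\calN$ be the set of points of $K$ whose coordinates are multiples of $\frac1{kT}$, so that $|\calN|\leq(kT)^k$.
For $v,w\in K$, the entries of $g$ lie in $[0,kT]$, and therefore $-1<z(w)\leq kT$.

\begin{lemma}[Rounding the comparator]\label{lem:net}
For every $u^\circ\in\Delta$, there is $u\in\calN$, depending only on $u^\circ$, such that $R_T(u^\circ)\leq R_T(u)+2$.
\end{lemma}

\begin{proof}
The positive integers $\lfloor(kT-k)u_i^\circ\rfloor+1$ sum to at most $kT$.
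Increase the first one until they sum to $kT$, and divide by $kT$.
We get $u\in\calN$ with $u\geq(1-\frac1T)u^\circ$ coordinatewise.
By the mediant inequality, $\inner{a_t}{u^\circ}/\inner{a_t}{u}\leq\frac T{T-1}$.
Finally, $T\log\frac{T}{T-1}\leq2$.
\end{proof}

\subsection{Log-concave laws: Tails, moments, and sampling}

We use the following results of Lov\'asz and Vempala.

\begin{proposition}[Log-concave laws~\cite{LV07,LV06}]\label{prop:LV}
\begin{enumerate}
\item A real log-concave random variable $U$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|U|>x)\leq e^{1-x}$ for $x\geq0$ \cite[Lemmas 5.5 and 5.17]{LV07}.
\item Let $\varphi$ be concave on $K$ with $|\varphi|\leq L$, where $L\geq2$. One can draw a point of $K$ whose law is within total variation $\beta$ of the law with density proportional to $e^\varphi$, using $\poly(k,\log L,\log\frac1\beta)$ operations and evaluations of $\varphi$~\cite{LV06}.
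\end{enumerate}
\end{proposition}

The second item is the rounding and hit-and-run algorithm of~\cite{LV06} on a simplex.
Its cost is logarithmic in $L$ because the set $\{\varphi\geq\max\varphi-1\}$ contains a copy of $K$ scaled by $\frac1{2L}$.

Let $q\propto e^\varphi$ be such a law, with mean $\bar w$. For $g\in\bbR^k$, we write
$$
\|g\|:=\sqrt{\mathrm{Var}_{w\sim q}\inner{g}{w}}.
$$
For a $k\times k$ matrix $B$, we write $\inner{g}{g'}_B:=\inner{B^\top g}{B^\top g'}$ and $|g|_B:=|B^\top g|$.

\begin{definition}[Accurate moments]
Let $0<\zeta\leq\frac16$. A pair $(v,B)$ is {\em $\zeta$-accurate} for $q$ if for all $g\in\bbR^k$,
$$
|\inner{g}{v-\bar w}|\leq\zeta\|g\|\qquad\text{and}\qquad\|g\|\leq|g|_B\leq2\|g\|.
$$
\end{definition}

\begin{lemma}[Estimating the moments]\label{lem:moments}
With $\poly(k,\frac1\zeta,\log L,\log\frac1\beta)$ operations and evaluations of $\varphi$, one can compute $v\in K$ and a matrix $B$ whose columns each sum to zero, such that $(v,B)$ is $\zeta$-accurate with probability at least $1-\beta$.
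\end{lemma}

\begin{proof}
Draw $M$ independent points, each within total variation $\frac{\beta}{2M}$ of $q$.
Except with probability $\frac\beta2$, they can be coupled to be exact samples.
Let $v$ be their mean, and let $BB^\top$ be twice their empirical covariance.
The columns of $B$ lie in the range of that covariance, so they sum to zero.

Take affine coordinates on $K$ in which $q$ is isotropic.
Each coordinate has the tails of Proposition~\ref{prop:LV}.
By truncation and Hoeffding's inequality, $M=\poly(k,\frac1\zeta,\log\frac1\beta)$ samples estimate all first and second moments within $\frac{\zeta}{10k}$, except with probability $\frac\beta2$.
The mean is then estimated within distance $\zeta$, and the empirical covariance has its eigenvalues in $[\frac12,2]$.
\end{proof}

The next lemma replaces the assumption of bounded density ratios.

\begin{lemma}[Likelihood ratios under a log-concave law]\label{lem:ratio}
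Let $(v,B)$ be $\zeta$-accurate, and let $g\in\bbR_+^k$ satisfy $\inner gv=1$. Then
$$
\|g\|\leq3\qquad\text{and}\qquad\Pr_{w\sim q}\left(|\inner{g}{w-v}|\geq\tfrac14\|g\|\right)\geq\tfrac12.
$$
\end{lemma}

\begin{proof}
We may assume that $\sigma=\|g\|>0$.
The variable $\inner gw$ is log-concave, so its density is at most $1/\sigma$.
An interval of length $\sigma/2$ thus has probability at most $\frac12$, which is the second claim.
A non-negative variable with density at most $1/\sigma$ has mean at least $\sigma/2$.
Hence $\sigma/2\leq\inner{g}{\bar w}\leq1+\sigma/6$, which is the first claim.
\end{proof}

\section{A forecaster with sampled remainders}\label{sec:algo}

\subsection{Parameters and fallback}

Fix a confidence level $\delta\in(0,1)$ and an integer $r\geq1$, and set
$$
\eta=2^{-19},\qquad\gamma=34\eta,\qquad L=kT^3,\qquad\Lambda=k\log(2L),\qquad\tau=\frac{\delta}{24\Lambda\log T},\qquad\beta=\frac{\delta}{20T^3L},
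$$
$$
\lambda=\max\left\{\beta^{-1/r},\sqrt{2\log(2r/\beta)}\right\},\qquad\kappa=\frac{\eta^2\tau^2}{8\lambda^4},\qquad\zeta=\sqrt\kappa,\qquad n_0=\left\lceil\frac{\Lambda+3k}{\kappa}\right\rceil.
$$
Notice that $k\tau\leq1$. We have not tried to optimize the constants.

The forecaster may hand the last rounds over to Soft-Bayes.

\begin{proposition}[Soft-Bayes~\cite{OLL}]\label{prop:SB}
For every $n$, there is a deterministic forecaster taking $O(k)$ operations per round whose regret on any sequence of $n$ rounds is at most $2\sqrt{nk\log k}+\log k$.
\end{proposition}

For $n\leq T$, this bound is at most $3k\sqrt T$.

\subsection{Epochs and blocks}

The {\em main phase} consists of $\lceil\sqrt T\rceil$ {\em epochs} of $n_0$ {\em blocks} each.
If rounds remain after the main phase, Soft-Bayes plays them.
The forecaster maintains a concave function $\Psi$ on $K$, which is reset to $0$ at the start of every epoch.
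A block runs as follows:

\begin{enumerate}
\item Compute $(v,B)$ by Lemma~\ref{lem:moments} for the law $q\propto e^{\eta\Psi}$, and let $b_1,\ldots,b_k$ be the columns of $B$.
Draw an $r\times k$ matrix $Q$ of independent standard Gaussians and compute $QB^\top$.
Define the {\em sketched norm} $N(g):=\lambda\max_{j\leq r}|(QB^\top g)_j|$.
Set $G=0\in\bbR^k$ and $S=0$.

\item In each successive round $t$:
\begin{enumerate}
\item Draw $i_t$ uniformly in $\{1,\ldots,k\}$, and let $d_t=\gamma k\inner{b_{i_t}}{G}\,b_{i_t}$.
Play $w_t=v+d_t$ if $-\frac v2\leq d_t\leq\frac v2$ coordinatewise, and play $w_t=v$ otherwise.
\item Receive $a_t$. Set $g_t=a_t/\inner{a_t}{v}$ and $s_t=N(g_t)$. Add $g_t$ to $G$, and add $s_t^2$ to $S$.
\item Let $\pi_t=\min\{1,\frac{s_t^2}{\tau^2}+\frac1T\}$. Draw $U_t$ uniformly in $[0,1]$, and let $\chi_t=1_{\{U_t\leq\pi_t\}}$. If $\chi_t=1$, store $(g_t,s_t)$.
\item If $N(G)^2+S\geq\tau^2$, the block is {\em complete}: Go to Step 3.
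\end{enumerate}

\item Write $z_t(w):=\inner{g_t}{w-v}$ and $\psi_t(w):=h_{\min\{s_t,1\}}(z_t(w))$, and update
\begin{equation}\label{eq:update}
\Psi(w)\leftarrow\Psi(w)+\inner{G}{w-v}-\sum_{t\in\text{block}}\frac{\chi_t}{\pi_t}\psi_t(w).
\end{equation}
\end{enumerate}

The game may end during a block that is not complete. For the analysis, we apply Step 3 to that block too.

We always have $w_t\in\Delta$, because the columns of $B$ sum to zero and $w_t\geq v/2$.
On $K$, we have $|z_t|\leq kT$ and $0\leq\psi_t/\pi_t\leq T|z_t|/16$.
It follows that $|\Psi|\leq kT^2(1+\frac T{16})\leq L$, as Lemma~\ref{lem:moments} requires.

Let us explain the design.
Eq.~\ref{eq:update} is a sampled version of Eq.~\ref{eq:split}.
The anchor $v$ approximates the mean of $q$, which is the KL-average of the mixtures $m(x;w)$ for $w\sim q$.
During a block, that mean would drift by about $\eta BB^\top G$, and following it would cost $k^2$ operations per round.
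Step 2(a) follows an unbiased estimate of the drift in $O(k)$ operations, with a step $\gamma$ larger than $\eta$.
A block ends either because $G$ has drifted or because $S$ has grown.
In the first case, the larger step makes a profit. In the second case, the sampled remainders make one.
After $\lceil\sqrt T\rceil$ epochs, these profits pay for running Soft-Bayes until the end.
This is what limits the number of times Step 1 is executed.

\section{Regret and running time}\label{sec:analysis}

\subsection{Good blocks}

Fix a block, and let $\calF$ be the history up to and including the computation of its pair $(v,B)$.
In this subsection and the next one, we number the rounds of the block from $1$ and write $G_t=g_1+\cdots+g_t$.

The {\em virtual run} is the sequence of plays and observations obtained by continuing the block until the end of the game, ignoring Step 2(d).
The plays of Step 2(a) involve neither $Q$ nor the $U_t$, and the adversary sees only the plays.
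So given $\calF$, the virtual run is a function of the indices $i_t$, and it is independent of $Q$ and of the $U_t$.
The actual block is an initial segment of the virtual run.
Its length $n$ is determined by the virtual run and $Q$.

Call the block {\em good} if $(v,B)$ is $\zeta$-accurate and
\begin{equation}\label{eq:sketch}
|g|_B\leq N(g)\leq\lambda^2|g|_B
\end{equation}
holds for all the vectors $g=g_t$ and $g=G_t$ of the virtual run.

\begin{lemma}[Most runs have only good blocks]\label{lem:good}
The probability that some block is not good is at most $\frac{\delta}{4TL}$.
\end{lemma}

\begin{proof}
For a fixed $g$, the sketch $N(g)$ is distributed as $\lambda|g|_B\max_{j\leq r}|\xi_j|$, where the $\xi_j$ are independent standard Gaussians.
The left inequality of Eq.~\ref{eq:sketch} fails with probability at most $\lambda^{-r}\leq\beta$.
The right one fails with probability at most $2re^{-\lambda^2/2}\leq\beta$.
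A virtual run has at most $2T$ vectors, all independent of $Q$, and there are at most $T$ blocks.
Together with Lemma~\ref{lem:moments}, the total probability is at most $T(4T+1)\beta\leq5T^2\beta$.
\end{proof}

Write $\sigma_t=\|g_t\|$, $V=\sum_{t\leq n}\sigma_t^2$ and $G=G_n$.
The test of Step 2(d) failed in all the rounds before $n$.
Using Lemma~\ref{lem:ratio}, we see that a good block satisfies, for all $t\leq n$,
\begin{equation}\label{eq:small}
\sigma_t\leq\min\{s_t,3\},\qquad|G_{t-1}|_B\leq\tau,\qquad\|G\|\leq\tau+3\leq4,\qquad V\leq\tau^2+9\leq10.
\end{equation}
If a good block is complete, then $\tau^2\leq N(G)^2+S\leq4\lambda^4(\|G\|^2+V)$. That is,
\begin{equation}\label{eq:large}
\eta^2\left(\|G\|^2+V\right)\geq2\kappa.
\end{equation}

\subsection{Every block makes a profit}

Let $Z$ and $Z'$ be the averages of $e^{\eta\Psi}$ under the uniform law on $K$, before and after the update of Eq.~\ref{eq:update}.
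We first bound the growth of this potential.

\begin{lemma}[Growth of the potential]\label{lem:potential}
Let $\bbE_U$ denote the expectation over the variables $U_t$ of the block, given $\calF$, $Q$ and the virtual run. In a good block,
$$
\log\bbE_U\left[\frac{Z'}{Z}\right]\leq16\eta^2\|G\|^2-255\eta^2V+\kappa.
$$
\end{lemma}

\begin{proof}
Let $Y(w)=\eta\inner{G}{w-v}$.
The $\chi_t$ are conditionally independent, and $1-x\leq e^{-x}$. Therefore
$$
\bbE_U\left[\frac{Z'}Z\right]\leq\bbE_{w\sim q}\exp\left(Y(w)-\sum_{t\leq n}\pi_t\left(1-e^{-\eta\psi_t(w)/\pi_t}\right)\right).
$$
By Eq.~\ref{eq:small}, we have $\min\{s_t,1\}\geq\sigma_t/3$ and $\pi_t\geq\sigma_t^2/9$.
Suppose that $|z_t(w)|\geq\sigma_t/4$. Then Lemma~\ref{lem:huber} gives $\psi_t(w)\geq\sigma_t^2/512$.
Apply $1-e^{-y}\geq y/2$ to $y=\frac{\eta\sigma_t^2}{512\pi_t}\leq1$: The $t$-th term of the sum is at least $\eta\sigma_t^2/1024$.
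Thus $\bbE_U[Z'/Z]\leq\bbE_qe^{Y-A}$, where
$$
A(w):=\frac{\eta}{1024}\sum_{t\leq n}\sigma_t^2\,1_{\{|z_t(w)|\geq\sigma_t/4\}}.
$$
Lemma~\ref{lem:ratio} gives $\bbE_qA\geq\eta V/2048=256\eta^2V$.
Since $V\leq10$, we also have $A^2\leq\eta^2V/2$.

By accuracy and Proposition~\ref{prop:LV}, the variable $|Y|$ is stochastically dominated by $\eta\|G\|(2+W)$, where $W$ is a standard exponential variable.
As $\eta\|G\|\leq\frac1{10}$, it follows that
$$
\bbE_qe^{|Y|}\leq\frac{e^{0.2}}{0.9}\leq2,\qquad
\bbE_q\left[Y^2e^{|Y|}\right]\leq\eta^2\|G\|^2e^{0.2}\int_0^\infty(2+x)^2e^{-0.9x}\mathrm{d}x\leq15\eta^2\|G\|^2.
$$
Moreover, $\bbE_qY\leq\eta\zeta\|G\|\leq\eta^2\|G\|^2+\kappa$.
We now use $e^x\leq1+x+\frac{x^2}2e^{\max\{x,0\}}$ at $x=Y-A$:
\begin{eqnarray*}
\bbE_qe^{Y-A}&\leq&1+\bbE_qY-\bbE_qA+\bbE_q\left[(Y^2+A^2)e^{|Y|}\right]\\
&\leq&1+16\eta^2\|G\|^2+\kappa-256\eta^2V+\eta^2V.
\end{eqnarray*}
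We conclude with $\log(1+x)\leq x$.
\end{proof}

Next, we compare this growth with the gain of the forecaster over its anchor,
$$
P:=\sum_{t\leq n}\log\inner{g_t}{w_t}.
$$
Let $\epsilon=1$ if the block is complete, and $\epsilon=-1$ otherwise. Define the {\em balance} of the block by
\begin{equation}\label{eq:balance}
X:=\log\frac{Z'}{Z}-\eta P+\epsilon\kappa.
\end{equation}

\begin{lemma}[Profit of a block]\label{lem:profit}
We have $\bbE\left[1_{\{\mathrm{good}\}}\,e^{X}\mid\calF\right]\leq1$.
\end{lemma}

\begin{proof}
We may assume that $(v,B)$ is accurate.
Consider a round $t$ of the virtual run with $|G_{t-1}|_B\leq\tau$.
Lemma~\ref{lem:ratio}, applied to the $j$-th basis vector divided by $v_j$, shows that the $j$-th entry of every column $b_i$ is at most $6v_j$ in absolute value.
So the $j$-th entry of $d_t$ is at most $6\gamma k\tau v_j\leq v_j/2$ in absolute value.
Hence $w_t=v+d_t$, and $x_t:=\inner{g_t}{d_t}$ satisfies $|x_t|\leq\frac12$.

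The vector $g_t$ is fixed before $i_t$ is drawn. Averaging over $i_t$, we get
$$
\bbE x_t=\gamma\inner{g_t}{G_{t-1}}_B,\qquad
\bbE x_t^2=\gamma^2k\sum_{i=1}^k\inner{b_i}{G_{t-1}}^2\inner{b_i}{g_t}^2\leq\gamma^2k\tau^2|g_t|_B^2\leq\frac\gamma6|g_t|_B^2.
$$
Taylor's formula gives $(1+x)^{-\eta}\leq1-\eta x+3\eta x^2$ for $|x|\leq\frac12$. Therefore
$$
\bbE\left[\inner{g_t}{w_t}^{-\eta}\right]\leq e^{-\eta c_t},\qquad c_t:=\gamma\inner{g_t}{G_{t-1}}_B-\frac\gamma2|g_t|_B^2.
$$
Let $M_t$ be the product of the factors $\inner{g_j}{w_j}^{-\eta}e^{\eta c_j}$ over the rounds $j\leq t$ with $|G_{j-1}|_B\leq\tau$.
Given $\calF$ and $Q$, this is a non-negative supermartingale for the filtration of the indices $i_t$, and $n$ is a bounded stopping time.
Thus $\bbE[M_n\mid\calF]\leq1$.

In a good block, every round $t\leq n$ contributes to $M_n$ by Eq.~\ref{eq:small}.
So $e^{-\eta P}=M_n\exp(-\eta\sum_{t\leq n}c_t)$, where
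$$
\sum_{t\leq n}c_t=\frac\gamma2|G|_B^2-\gamma\sum_{t\leq n}|g_t|_B^2\geq17\eta\|G\|^2-136\eta V.
$$
Neither $P$, nor $\epsilon$, nor the event of being good depends on the $U_t$ of the block.
In a good block, Lemma~\ref{lem:potential} therefore gives
$$
\bbE_Ue^X\leq M_n\exp\left(-\eta^2\|G\|^2-119\eta^2V+\kappa+\epsilon\kappa\right)\leq M_n.
$$
The last step is Eq.~\ref{eq:large} when $\epsilon=1$, and it is immediate when $\epsilon=-1$.
Taking expectations ends the proof.
\end{proof}

\subsection{The sampled remainders do not overshoot}

From now on, $t$ ranges over all the rounds of the main phase. Define the {\em overshoot} at $u\in\calN$ by
$$
\mathcal{O}(u):=\sum_t\left(\frac{\chi_t}{\pi_t}\psi_t(u)-D(z_t(u))\right).
$$
The quantities $g_t$, $s_t$ and $\pi_t$ are known before $U_t$ is drawn.
So Lemma~\ref{lem:huber} gives $\bbE\,\mathcal{O}(u)\leq0$ for every fixed $u$.
An adaptive adversary calls for a bound that holds for all $u$ at once, although the terms $\psi_t(u)/\pi_t$ can be very large.
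We control the large terms through the {\em sensitivities}
$$
\omega_t:=\max\left\{\frac{H(z_t(u))}{\sum_{j\leq t}H(z_j(u))}\ :\ u\in\calN,\ z_t(u)^2\geq\frac1T\right\},
$$
with $\omega_t=0$ when there is no such $u$.
Appendix~\ref{sec:sens} shows that every run satisfies
\begin{equation}\label{eq:sens}
\sum_t\omega_t\leq12\Lambda\log T.
\end{equation}

\begin{lemma}[Uniform bound on the overshoot]\label{lem:over}
With probability at least $1-\frac\delta2$, we have $\mathcal{O}(u)\leq\Lambda+\log\frac4\delta$ for all $u\in\calN$.
\end{lemma}

\begin{proof}
Call round $t$ {\em light} for $u$ if $\pi_t=1$ or $\psi_t(u)\leq\pi_t$, and {\em heavy} otherwise.
This is decided before $U_t$ is drawn.

In a light round, the conditional expectation of $\exp(\chi_t\psi_t(u)/\pi_t)$ is at most $e^{2\psi_t(u)}$.
This is clear when $\pi_t=1$, and otherwise it follows from $e^x-1\leq2x$ on $[0,1]$.
By Lemma~\ref{lem:huber}, $2\psi_t(u)\leq\frac12D(z_t(u))$.
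Apply Markov's inequality to the resulting exponential supermartingale, and take a union bound over the at most $e^\Lambda$ points of $\calN$.
With probability at least $1-\frac\delta4$, we get for all $u\in\calN$:
\begin{equation}\label{eq:light}
\sum_{t\text{ light}}\frac{\chi_t}{\pi_t}\psi_t(u)\leq\frac12\sum_tD(z_t(u))+\Lambda+\log\frac4\delta.
\end{equation}

In a heavy round, we have $s_t<\tau$ because $\pi_t<1$, and
$$
\frac{s_t^2}{\tau^2}+\frac1T=\pi_t<\psi_t(u)\leq z_t(u)^2.
$$
Hence $z_t(u)^2\geq\frac1T$ and $s_t\leq\tau\min\{1,|z_t(u)|\}$. Lemma~\ref{lem:huber} then gives
$$
\psi_t(u)\leq\frac{s_t|z_t(u)|}{16}\leq\frac\tau{16}H(z_t(u))\leq\frac{\tau\omega_t}{16}\sum_jH(z_j(u))\leq\frac{\tau\omega_t}4\sum_jD(z_j(u)).
$$
The variable $\Xi=\sum_t\chi_t\omega_t/\pi_t$ does not depend on $u$.
Its expectation is $\bbE\sum_t\omega_t\leq12\Lambda\log T$.
By Markov's inequality, $\Xi\leq2/\tau$ except with probability $6\tau\Lambda\log T=\frac\delta4$.
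In that case, for all $u\in\calN$,
\begin{equation}\label{eq:heavy}
\sum_{t\text{ heavy}}\frac{\chi_t}{\pi_t}\psi_t(u)\leq\frac{\tau\,\Xi}4\sum_tD(z_t(u))\leq\frac12\sum_tD(z_t(u)).
\end{equation}
Adding Eq.~\ref{eq:light} and Eq.~\ref{eq:heavy} proves the lemma.
\end{proof}

\subsection{Optimal regret in linear time}

Let $\mathcal{X}$ be the sum of the balances of all the blocks.

\begin{lemma}[Regret decomposition]\label{lem:decomp}
In every run and for every $u\in\calN$, we have $R_T(u)\leq\frac1\eta(\mathcal{X}+\Lambda+1)+\mathcal{O}(u)$.
\end{lemma}

\begin{proof}
Let $\Psi_e$ and $Z_e$ be the final values of $\Psi$ and of the potential in epoch $e$.
Set $\alpha=\frac1{2L}$. Since $\Psi_e$ is concave and $|\Psi_e|\leq L$, we have $\Psi_e\geq\Psi_e(u)-1$ on $(1-\alpha)u+\alpha K$.
This set has uniform probability $\alpha^{k-1}$ in $K$. Thus
$$
\eta\Psi_e(u)\leq\log Z_e+(k-1)\log(2L)+\eta\leq\log Z_e+\Lambda.
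$$
By Eq.~\ref{eq:split} and Eq.~\ref{eq:update}, the regret against $u$ during the main phase equals
$$
\sum_t\left(z_t(u)-D(z_t(u))\right)-\sum_{\text{blocks}}P=\sum_e\Psi_e(u)+\mathcal{O}(u)-\sum_{\text{blocks}}P.
$$
Let $E$ be the number of epochs with $n_0$ complete blocks.
At most $E+1$ epochs are started, and at most one block is not complete.
The potential equals $1$ at the start of each epoch, so summing Eq.~\ref{eq:balance} gives
$$
\sum_e\log Z_e-\eta\sum_{\text{blocks}}P\leq\mathcal{X}-\kappa n_0E+\kappa\leq\mathcal{X}-(\Lambda+3k)E+1.
$$
Therefore the regret of the main phase is at most $\frac1\eta(\mathcal{X}+\Lambda+1)+\mathcal{O}(u)-3kE$.
If Soft-Bayes is used, then $E=\lceil\sqrt T\rceil$, and Proposition~\ref{prop:SB} shows that it adds at most $3kE$.
\end{proof}

We can now state the main result.

\begin{theorem}[Optimal regret in linear time]\label{thm:main}
There are absolute constants $r$ and $C$ such that for all $T\geq k\geq2$ and $\delta\in(0,1)$, the forecaster of \S\ref{sec:algo} has the following properties:
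\begin{enumerate}
\item Against every adversary of Definition~\ref{def:game}, $R_T\leq C\left(k\log T+\log\frac1\delta\right)$ with probability at least $1-\delta$.
\item Against every oblivious adversary, $\bbE R_T\leq Ck\log T$.
\item The expected total number of operations is at most $C\left(kT+(k/\delta)^C\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\mathcal{G}$ be the event that all the blocks are good.
Applying Lemma~\ref{lem:profit} to the blocks one after the other gives $\bbE[1_{\mathcal{G}}e^{\mathcal{X}}]\leq1$.
By Markov's inequality and Lemma~\ref{lem:good}, we have $\mathcal{X}\leq\log\frac4\delta$ with probability at least $1-\frac\delta2$.
Lemmas~\ref{lem:net}, \ref{lem:over} and~\ref{lem:decomp} then give, with probability at least $1-\delta$,
$$
R_T\leq\left(\frac1\eta+1\right)\left(\Lambda+1+\log\frac4\delta\right)+2.
$$
Since $k\leq T$, we have $\Lambda\leq5k\log T$.

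2. The best comparator is now fixed, and so is its rounding $u\in\calN$. Hence $\bbE\,\mathcal{O}(u)\leq0$.
We have $\bbE[1_{\mathcal{G}}\mathcal{X}]\leq\bbE[1_{\mathcal{G}}e^{\mathcal{X}}]\leq1$.
Every run satisfies $\mathcal{X}\leq3TL$, because $\log Z_e\leq L$, $\inner{g_t}{w_t}\geq\frac12$ and $\kappa\leq1$.
So Lemma~\ref{lem:good} gives $\bbE\mathcal{X}\leq2$, and therefore $\bbE R_T\leq\frac1\eta(\Lambda+3)+2$.

3. Once $QB^\top$ is known, each round of Step 2 takes $O(rk)$ operations. Each round of Soft-Bayes takes $O(k)$.

In any block, the numbers $s_t^2/\tau^2$ sum to less than $1$ over the rounds before the last one.
So the probabilities $\pi_t$ of a block sum to at most $3$, and an epoch stores at most $3n_0$ vectors in expectation.
The function $\Psi$ is an affine function minus one Huber term per stored vector, and each of these is evaluated in $O(k)$ operations.

The numbers $n_0$, $1/\zeta$, $\log L$ and $\log\frac1\beta$ are bounded by a fixed polynomial in $\Gamma:=k\lambda\log(T)/\delta$.
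By Lemma~\ref{lem:moments}, Steps 1 and 3 of an epoch take $O(r\Gamma^c)$ operations in expectation, for an absolute constant $c$ that does not depend on $r$.
The expected total is thus
\begin{equation}\label{eq:time}
O\left(rkT+r\sqrt T\,\Gamma^c\right).
\end{equation}
Since $1/\beta\leq20T^7/\delta$, the choice $r=\lceil84c\rceil$ gives $\Gamma^c=O(T^{1/6}(k/\delta)^{c'})$ for an absolute constant $c'$.
Finally, $T^{2/3}y\leq T+y^3$ for all $y\geq0$.
\end{proof}

Both bounds are tight for long horizons.
Reading the data takes $kT$ operations.
For the regret, let each $a_t$ be a basis vector.
A forecaster with fixed random draws then assigns a probability to each of the $k^T$ sequences, and these probabilities sum to $1$.
If its regret is at most $R$ with probability $\frac12$ on every fixed sequence, then the maximum likelihoods of these sequences sum to at most $2e^R$.
The logarithm of that sum is the minimax regret, which has order $k\log T$ for $T\geq k^2$~\cite{OC,OS}.

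The first two parts of the proof hold for every $r$. A larger $r$ gives a forecaster with small memory.

\begin{corollary}[Memory polylogarithmic in the horizon]
With $r=\lceil\log\frac1\beta\rceil$, the regret bounds of Theorem~\ref{thm:main} hold, and the expected number of operations is $O(kT\log\frac T\delta)+\sqrt T\,\poly(k,\log T,\frac1\delta)$.
With probability at least $1-\delta$, the forecaster never stores more than $\poly(k,\log T,\frac1\delta)$ numbers.
\end{corollary}

\begin{proof}
Now $\lambda=O(\sqrt{\log(T/\delta)})$, and the time bound is Eq.~\ref{eq:time}.
Within an epoch, $\exp(\sum_t(\chi_t-2\pi_t))$ is a supermartingale, and $\sum_t\pi_t\leq3n_0$.
So except with probability $\delta$, no epoch stores more than $6n_0+\log\frac T\delta$ vectors.
They are discarded when the epoch ends.
\end{proof}

\section{Summary and conclusion}

We have shown that the weights of a $w$-mixture, or equivalently a portfolio, can be learned online with the optimal regret $O(k\log T)$ in total time $O(kT+\poly(k))$.
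The Bregman form of the loss lets the forecaster keep its affine part exactly and sample its non-negative remainder.
Log-concavity takes the place of bounded density ratios.
Every costly update is paid for by a fixed amount of negative regret, so only a sublinear number of them is needed.

The result has limits.
The horizon is known, the time bound is amortized and counted in real arithmetic, and the constants and the additive polynomial are too large for practical use.
The forecaster also relies on private randomness: The adversary may react to all the past weights, but not to the weights of the current round.
We leave open whether a deterministic forecaster can match Theorem~\ref{thm:main}, and what the best running time is when $T$ is a small power of $k$.

\appendix

\section{The sum of the sensitivities}\label{sec:sens}

We prove Eq.~\ref{eq:sens} by the bucketing argument of Russo and Van Roy~\cite{RVR}, which was applied to sensitivities in~\cite{WSY}.

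Let $f_t=g_t-(1,\ldots,1)$.
For $u\in\calN$, we have $z_t(u)=\inner{f_t}{u}$, $|u|\leq1$ and $|f_t|^2\leq k(kT)^2$.

Fix $y\in(0,1]$, and let $\nu(y)$ be the number of rounds with $\omega_t>y$.
We place these rounds, in order, into $\lceil1/y\rceil$ initially empty buckets.
To a bucket $J$, we associate the matrix $A_J=\frac1TI+\sum_{j\in J}f_jf_j^\top$.

Consider a round with $\omega_t>y$. Let $u$ attain the maximum that defines $\omega_t$, and write $z_j=z_j(u)$.
We have $\sum_{j<t}H(z_j)<H(z_t)/y$, so some bucket $J$ satisfies $\sum_{j\in J}H(z_j)<H(z_t)$.
We put $t$ in that bucket.

The function $H(z)$ increases with $|z|$, so $|z_j|<|z_t|$ for the earlier members $j$ of $J$.
The ratio $H(z)/z^2$ does not increase with $|z|$, so $z_j^2/z_t^2\leq H(z_j)/H(z_t)$ for these members.
Before $t$ is added, we therefore have
$$
u^\top A_Ju\leq\frac1T+z_t^2\leq2z_t^2.
$$
The Cauchy-Schwarz inequality gives $z_t^2\leq(f_t^\top A_J^{-1}f_t)(u^\top A_Ju)$, and hence $f_t^\top A_J^{-1}f_t\geq\frac12$.
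Thus adding $t$ to $J$ multiplies $\det A_J$ by at least $\frac32$.

Initially $\det(TA_J)=1$. At all times, $\mathrm{tr}(TA_J)\leq k(1+k^2T^4)\leq kL^2$, so that $\det(TA_J)\leq L^{2k}$.
Each bucket thus receives at most $2k\log L/\log\frac32\leq5\Lambda$ rounds.
It follows that $\nu(y)\leq10\Lambda/y$.
Since $\omega_t\leq1$ and $\nu(y)\leq T$, we conclude that
$$
\sum_t\omega_t=\int_0^1\nu(y)\,\mathrm{d}y\leq1+\int_{1/T}^1\frac{10\Lambda}{y}\,\mathrm{d}y=1+10\Lambda\log T\leq12\Lambda\log T.
$$

\end{document}
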